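# Limits for Breeder Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

## Uniform Crossover, Bitwise Mutation and Fitness-Based Selection Need Ω(n ln n) Offspring on ONEMAX

### Abstract

In this paper a lower bound is proved for a large class of genetic algorithms on the ONEMAX function with $n$ loci. The algorithms start from uniformly random strings and use uniform crossover and independent bitwise mutation. Their decisions may depend in any way on fitness values and pedigrees, but they do not read the genes. Population size, selection, mating, the number of parents, the crossover bias and the mutation rate are arbitrary and may change during the run. Every such algorithm needs at least $(1/13-o(1))\,n\ln n$ offspring to reach the optimum, with probability tending to one. More precisely, let $m=\lfloor (n/30)e^{-13T/n}\rfloor$. With probability at least $1-e^{-m}$, each of the first $T$ individuals has more than $m$ wrong alleles. Within this class, recombination therefore saves at most a constant factor over mutation alone. The proof compares a run with a second run on a slightly longer chromosome. A breeder who is also told Hamming distances needs only $O(n)$ offspring.

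## 1 Introduction

The Breeder Genetic Algorithm (BGA) of Mühlenbein and Schlierkamp-Voosen (1993) applies the methods of animal breeding to optimization. One order of magnitude recurs throughout their study. Mutation alone needs about $n\ln n$ function evaluations on their simplest continuous function. For recombination alone on ONEMAX they report about $\sqrt n$ generations and a minimal population of about $\sqrt n\ln n$, so the product is again $n\ln n$. The selection intensity has little influence on the total cost. The two operators together are better than either one, but the measured scaling stays close to $n\ln n$.

This might be a property of truncation selection with random mating. A better breeder could test progeny, backcross, keep inbred lines or exchange individuals between subpopulations. The same authors also point out that a traditional breeder has to infer genetic merit from performance, whereas a computer could look at the genes. This leads to two questions.

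- Can any breeding scheme which uses the standard operators and observes only fitness values solve ONEMAX with $o(n\ln n)$ offspring?
- Does information about the genes change the order of the cost?

For uniform crossover and bitwise mutation with random initialization, we show that the first answer is no and the second is yes.

Without recombination the situation is well understood. All unbiased algorithms with one parent per offspring need $\Omega(n\ln n)$ evaluations (Lehre & Witt, 2012), and sharp constants are known for bitwise mutation (Sudholt, 2013). Uniform crossover improves the constant (Sudholt, 2017), (Corus & Oliveto, 2018). The known upper bounds keep improving with the population size, up to size $o(\sqrt{\ln n})$ (Corus & Oliveto, 2019).

Lower bounds with recombination have been obtained one algorithm at a time. Sharp bounds exist for populations of size two (Sudholt, 2017), (Oliveto, Sudholt & Witt, 2020). Almost tight bounds for a steady-state algorithm are given in (Sutton & Witt, 2021). Bounds of order $n\ln n$ are also known for particular algorithms which replace the population by allele frequencies (Sudholt & Witt, 2019), (Krejca & Witt, 2020). Assembling a target from linked blocks by meiotic recombination is a different problem, treated in (arXiv:2612.06866).

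For the whole class studied here, the best earlier bound that we know is the counting bound $\Omega(n/\ln n)$ (Erdős & Rényi, 1963). The survey (Doerr, 2018) names lower bounds for operators with several parents as a major difficulty of the field. No bound of order $n\ln n$ can hold for all such operators. Linear time is possible with operators which change a prescribed number of genes (Doerr et al., 2011), (Doerr & Doerr, 2018).

Our analysis does not follow the population from generation to generation. It measures the information which the run collects about the history of a single locus. We show that success requires information of order $\ln n$ per locus. We then show that one offspring supplies only a bounded amount for all loci together.

Section 2 defines the breeding schemes, and section 3 gives the probability of a run. The information required is bounded from below in section 4. The information supplied is bounded from above in section 5. The main result is theorem 3 in section 6. Section 7 shows that linear time becomes possible when any one of three assumptions is dropped.

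## 2 A formal description of breeding schemes

An individual is a string $x\in\{-1,+1\}^n$. The allele $+1$ is correct and the allele $-1$ is wrong. ONEMAX counts the correct alleles. We use the equivalent *score*

$$F(x)=\sum_{i=1}^n x_i .$$

A *breeding scheme* performs a sequence of *steps*. Each step is a birth or a test, and each step returns a *report*. A birth creates one individual and reports its score. A test names two existing individuals and reports whether they are identical. Every birth is counted, even if the offspring is a copy of a parent.

### 2.1 Selection

The scheme chooses its next step as an arbitrary function of the earlier reports and of its own random numbers. It knows the complete pedigree, and all earlier individuals remain available as parents.

This includes truncation, tournament and proportionate selection, elitism, steady-state replacement, subpopulations with migration, and parameter control based on fitness. Most genetic algorithms make no tests. For them the number of steps is the number of individuals created.

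### 2.2 Recombination and mutation

Suppose that $x^1,\dots,x^{t-1}$ have been born. The *column* of locus $i$ is $(x^1_i,\dots,x^{t-1}_i)$. For the next birth the scheme chooses a function

$$\varphi_t:\{-1,1\}^{t-1}\to[-1,1],\qquad \varphi_t(-c)=-\varphi_t(c). \tag{1}$$

The alleles of $x^t$ are drawn independently, with

$$P(x^t_i=+1\mid\text{past})=p_{t,i}=\frac{1+\varphi_t(x^1_i,\dots,x^{t-1}_i)}{2}. \tag{2}$$

Condition (1) says that the operator has no preference for either allele. In particular $\varphi_1=0$.

The scheme is called **additive** if for every birth there are real coefficients $a_{t,s}$ such that

$$\varphi_t(c)=\sum_{s<t}a_{t,s}\,c_s \tag{3}$$

for all columns $c$ which have positive probability under $\varphi_1,\dots,\varphi_{t-1}$. The coefficients are chosen together with $\varphi_t$. Table 1 shows that the standard operators are additive.

| Operator | $\varphi(c)$ on the possible columns |
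|---|---|
| uniformly random individual | $0$ |
| mutation of $x^u$ with rate $p_m\in[0,1]$ | $(1-2p_m)c_u$ |
| uniform crossover of $x^u,x^v$ with bias $\beta$, then mutation | $(1-2p_m)(\beta c_u+(1-\beta)c_v)$ |
| sibling complementary to the unmutated child $x^w$ of $x^u,x^v$ | $c_u+c_v-c_w$ |
| each gene taken from parent $x^s$ with probability $\beta_s$ | $\sum_s\beta_sc_s$ |

Table 1: Additive operators

For ordinary uniform crossover, (3) says that the expected score of an offspring is the midparent value. This is the relation $b=1$ in the selection equation of Mühlenbein and Schlierkamp-Voosen. The BGA on binary strings, with or without bitwise mutation, is an additive scheme.

## 3 The probability of a run

We want an upper bound on the probability of success within $T$ steps. By conditioning on the scheme's own random numbers, we may assume that its choices are deterministic. We let it perform exactly $T$ steps, adding random individuals if it stops early. After a sequence of reports which is impossible with $n$ loci, we also let it create random individuals. The same scheme can now be run on strings of any length.

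The *record* $h$ is the sequence of the $T$ reports. It determines all steps, in particular the number $k=k(h)$ of births and the functions $\varphi_1,\dots,\varphi_k$. It therefore defines a probability distribution on columns,

$$\nu_h(c)=\prod_{t=1}^k\frac{1+c_t\,\varphi_t(c_1,\dots,c_{t-1})}{2}.$$

This is the distribution of a neutral locus in the pedigree given by $h$. From (1) we get

$$\nu_h(-c)=\nu_h(c). \tag{4}$$

We also write $\nu_h$ for the distribution of several independent columns.

Let $X_i$ be the column of locus $i$ at the end of the run, and let $X_H$ be the columns of a set $H$ of loci. The *summary* $\sigma_h(X_H)$ lists the answers which the steps of $h$ receive on $H$ alone. For a birth it contains $\sum_{i\in H}x^t_i$. For a test it states whether the two individuals agree on $H$. The summaries of two disjoint sets determine the summary of their union.

**Lemma 1** *Let the scheme be run on any number of loci.*

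1. *The probability of obtaining the record $h$ and the array of columns $x$ is $\nu_h(x)$ if $\sigma_h(x)=h$, and zero otherwise.*
2. *Given the record, the columns are exchangeable.*
3. *Given the record $h$ and the summary $\sigma_h(X_H)=u$, the columns $X_H$ have the distribution $\nu_h$ conditioned on having the summary $u$.*

**Proof:** The condition $\sigma_h(x)=h$ is necessary. If it holds, induction over the steps shows that the scheme performs the steps of $h$ as long as the births agree with $x$. Multiplying the probabilities (2) gives $\nu_h(x)$.

Both the condition and the product are symmetric in the columns. This gives part 2. The condition depends on $x_H$ only through its summary. This gives part 3. ∎

Let $J\subseteq H$. We write $\nu_h(u)$ for the probability that independent neutral columns on $H$ have the summary $u$. We write $\nu_h(u\mid g)$ for this probability given that the columns on $J$ equal $g$. Define the random variable

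$$\iota(J,H)=\ln\frac{\nu_h(u\mid g)}{\nu_h(u)}=\ln\frac{\nu_h(g\mid u)}{\nu_h(g)}, \tag{5}$$

where $h$, $u=\sigma_h(X_H)$ and $g=X_J$ are taken from the run with $n$ loci.

From now on $m$ is an integer with $1\le m\le n/30$. Let $G$ be the event that the record contains a score of at least $n-2m$. With $n$ loci this means that some individual has at most $m$ wrong alleles. We may assume $P(G)>0$. Let $E_G$ denote expectation given $G$, and put

$$L=\ln\frac1{P(G)},\qquad K(J,H)=E_G\,\iota(J,H).$$

$K(J,H)$ measures the information about the columns in $J$ which the summary of $H$ contains in a successful run.

We will repeatedly use the following consequence of Jensen's inequality. If $Z\ge0$, $Z>0$ on $G$ and $EZ\le1$, then

$$E_G\ln Z\le\ln E_GZ\le L. \tag{6}$$

Paying $\ln(1/P(G))$ for conditioning on success is a familiar device, used for example in (Raz, 1998).

## 4 The information needed for success

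The idea of this section is as follows. We copy $m$ columns of the run and also add their negatives. The new loci cancel in every score, so the record does not change. But the longer chromosome carries wrong alleles at $m$ places which were specified in advance. By symmetry this is very unlikely in a true run on the longer chromosome. The two situations must therefore be easy to distinguish, and their likelihood ratio can be expressed by (5).

Additivity is not needed in this section.

**Theorem 1** *Let the $n$ loci be partitioned into sets $A$, $B$ and $J$ with $|J|=m$. For every breeding scheme*

$$K(J,A\cup J)+K(J,B\cup J)+L\ \ge\ m\left[\Big(1-\frac mn\Big)\ln\frac n{2m}-\ln2\right]. \tag{7}$$

**Proof:** Consider the record $h$, the summaries $u=\sigma_h(X_{A\cup J})$ and $v=\sigma_h(X_{B\cup J})$, and the columns $g=X_J$. Fix a value $(h,u,v,g)$ of positive probability.

For a birth, the entry of $h$ is the entry of $u$ plus the entry of $v$ minus the corresponding sum over $g$. For a test, $h$ reports identity exactly when both $u$ and $v$ do. Hence every array with the values $u,v,g$ has the total summary $h$. Since $A$ and $B$ are disjoint, lemma 1 gives

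$$P(h,u,v,g)=\nu_h(g)\,\nu_h(u\mid g)\,\nu_h(v\mid g). \tag{8}$$

Now run the same scheme on $n+2m$ loci, and denote the probability for this long run by $Q$. Partition its loci into sets $A'$, $B'$ and $J'$ of sizes $|A|+m$, $|B|+m$ and $m$. Take any array which has the summary $u$ on $A'$, the summary $v$ on $B'$ and the columns $-g$ on $J'$.

The total summary of this array is again $h$. For a birth, the sum is the same as before. For a test, suppose first that $u$ and $v$ both report identity. Then the two individuals agree in $g$, and therefore also in $-g$. If $u$ or $v$ reports a difference, then so does the total summary.

By lemma 1 and (4), the long run has these values with probability

$$Q(h,u,v,-g)=\nu_h(g)\,\nu_h(u)\,\nu_h(v).$$

A comparison with (8) gives

$$Q(h,u,v,-g)=P(h,u,v,g)\,e^{-\iota(J,A\cup J)-\iota(J,B\cup J)}. \tag{9}$$

For a record in $G$, let $\tau$ be the first birth with a score of at least $n-2m$. In the original run, let $M$ be the number of correct alleles of individual $\tau$ in $J$. In the long run, let $M'$ be the number of wrong alleles of individual $\tau$ in $J'$. These numbers are equal for the corresponding values in (9).

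Put $\lambda=n/(2m)>1$. Multiplying (9) by $\lambda^M$ and summing gives

$$E\left[1_G\,\lambda^M e^{-\iota(J,A\cup J)-\iota(J,B\cup J)}\right]\le E_Q\left[1_G\,\lambda^{M'}\right]. \tag{10}$$

In the long run, a score of at least $n-2m$ means at most $2m$ wrong alleles. Given a record in $G$, the loci are exchangeable. Therefore $j$ specified loci are all wrong in individual $\tau$ with probability at most $(2m/(n+2m))^j\le\lambda^{-j}$. Expanding the product, we obtain

$$E_Q[\lambda^{M'}\mid h]\le E_Q\Big[\prod_{i\in J'}\big(1+\lambda\,1[x^\tau_i=-1]\big)\ \Big|\ h\Big]\le\sum_{j=0}^m\binom mj=2^m .$$

Thus the left side of (10) is at most $2^m$. From (6) it follows that

$$(E_GM)\ln\lambda-K(J,A\cup J)-K(J,B\cup J)\le m\ln2+L .$$

In the original run, individual $\tau$ has at most $m$ wrong alleles. Exchangeability gives $E_GM\ge m(1-m/n)$. This proves (7). ∎

## 5 The information supplied by one offspring

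A score can take $n+1$ values, so one birth might supply information of order $\ln n$. We now show that this does not happen with additive operators. Their mean result is known in advance. The deviation from the mean is sampling noise, and a fixed fraction of the loci already produces noise of the same order.

We need two standard facts. The first is a form of Han's inequality (Han, 1978). It is used here as in direct sum arguments for communication complexity (Bar-Yossef et al., 2004).

**Lemma 2** *For nonempty $J\subseteq C\subseteq H$,*

$$K(J,H)\le\frac{|J|}{|C|}\,K(C,H).$$

**Proof:** Condition on a record $h$ in $G$ and on the summary $u$ of $H$. By lemma 1 the columns in $H$ are exchangeable, and $X_J$ has the distribution $\nu_h(\cdot\mid u)$. By (5) the conditional mean of $\iota(J,H)$ is $|J|\gamma-\eta(|J|)$. Here $\gamma$ is the conditional mean of $-\ln\nu_h(X_i)$ for $i\in H$, and $\eta(j)$ is the conditional entropy of $j$ columns in $H$.

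The increment $\eta(j+1)-\eta(j)$ is the entropy of one column given $j$ others. It does not increase with $j$. Since $\eta(0)=0$, the ratio $\eta(j)/j$ does not increase either. Averaging over $h$ and $u$ proves the lemma. ∎

**Lemma 3** *Let $Y$ be a sum of independent Bernoulli variables with means $p_i$, and let $v=\sum_i2p_i(1-p_i)$. Then $P(Y=j)\le(1+v)^{-1/2}$ for every $j$.*

**Proof:** The characteristic function of one summand has squared modulus $1-2p_i(1-p_i)(1-\cos\theta)$. Fourier inversion and $e^{-y}\le1/(1+y)$ give

$$P(Y=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\frac v2(1-\cos\theta)}d\theta\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+\frac v2(1-\cos\theta)}=\frac1{\sqrt{1+v}} .$$

∎

**Theorem 2** *Let $J\subseteq H$ with $|J|=m$ and $n/2\le|H|\le8n/15$. For every additive scheme*

$$K(J,H)\le\frac mn\Big(\frac{13}2\,T+8L\Big). \tag{11}$$

**Proof:** Let $r=\lfloor n/8\rfloor$. Choose a set $D$ of $r$ loci in $H\setminus J$ and a set $R$ of $r$ loci outside $H$. Put $C=H\setminus D$. Then $J\subseteq C$ and $|C|\ge3n/8$. The loci in $D$ will supply the noise. The loci in $R$ will be used to estimate its size.

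For a set $W$ of loci, let $f_t(W)$ be the number of correct alleles of $x^t$ in $W$. Put

$$v_t(W)=\sum_{i\in W}2p_{t,i}(1-p_{t,i}).$$

Given the complete past, $f_t(W)$ has variance $v_t(W)/2$.

With $u=\sigma_h(X_H)$ we have

$$\iota(C,H)=\ln\nu_h(u\mid X_C)-\ln\nu_h(u).$$

We estimate the two terms separately.

*The first term.* The summary $u$ and the columns $X_C$ determine all counts $f_t(D)$. Hence $\nu_h(u\mid X_C)$ is at most the probability that $r$ independent neutral columns have these counts. This probability is

$$\prod_{t=1}^k\rho_t(f_t(D)),$$

where $\rho_t$ is the neutral distribution of the count at birth $t$, given that the earlier counts have their observed values.

The distribution $\rho_t$ depends only on $\varphi_1,\dots,\varphi_t$ and on the earlier counts. It is therefore determined before birth $t$ takes place. By lemma 3,

$$E\big[\rho_t(f_t(D))\mid\text{past}\big]\le\max_jP(f_t(D)=j\mid\text{past})\le(1+v_t(D))^{-1/2}.$$

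Taking conditional expectations step by step shows that $\prod_{t\le k}\rho_t(f_t(D))\sqrt{1+v_t(D)}$ has expectation at most 1. From (6) we get

$$E_G\ln\nu_h(u\mid X_C)\le L-\frac12E_G\sum_{t=1}^k\ln(1+v_t(D)). \tag{12}$$

*The second term.* By (3), the mean of $f_t(H)$ given the past is

$$\mu_t=\frac{|H|}2+\frac12\sum_{s<t}a_{t,s}\sum_{i\in H}x^s_i .$$

It is determined by the earlier entries of $h$ and $u$. This is the only use of additivity. Put $w_t=\sqrt{2(1+v_t(R))}$ and

$$q_t(j)=\frac1{(1+\pi w_t)\big(1+(j-\mu_t)^2/w_t^2\big)},\qquad j\in\mathbb Z .$$

The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Therefore $\sum_jq_t(j)\le1$. Define

$$q=2^{-(T-k)}\prod_{t=1}^kq_t(f_t(H)).$$

This is a function of $h$, $u$ and the array $y$ of columns outside $H$. By lemma 1, a possible value $(h,u,y)$ has probability $\nu_h(u)\nu_h(y)$. We claim that

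$$E\,\frac q{\nu_h(u)}=\sum_{(h,u,y)\text{ possible}}q(h,u,y)\,\nu_h(y)\le1. \tag{13}$$

To see the inequality, run the scheme in an auxiliary experiment. The loci outside $H$ are inherited as in (2), but the answers on $H$ are drawn artificially. At a birth the count on $H$ is drawn from $q_t$, and the experiment is abandoned with the remaining probability. At a test the answer on $H$ is a fair coin. Each report is assembled from the two parts.

This experiment is well defined, because $q_t$ depends only on the earlier parts of $h$, $u$ and $y$. It produces $(h,u,y)$ with probability $q(h,u,y)\nu_h(y)$. This proves (13). By (6),

$$-E_G\ln\nu_h(u)\le L-E_G\ln q. \tag{14}$$

Next, the product

$$\prod_{t=1}^k\frac{1+(f_t(H)-\mu_t)^2/w_t^2}{1+v_t(H)/(2w_t^2)}$$

has expectation 1, since each factor has conditional mean 1. We apply (6) to it and use $1+\pi w_t\le(1+\pi\sqrt2)\sqrt{1+v_t(R)}$. Together with (12) and (14) this gives

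$$K(C,H)\le3L+E_G\Big[(T-k)\ln2+\sum_{t=1}^k\kappa_t\Big], \tag{15}$$

where

$$\kappa_t=\ln(1+\pi\sqrt2)+\frac12\ln\frac{1+v_t(R)}{1+v_t(D)}+\ln\Big(1+\frac{v_t(H)}{4(1+v_t(R))}\Big).$$

*Averaging over the loci.* Condition on a record $h$ in $G$. This fixes $k$ and all $\varphi_t$. For each $t$ the numbers $v_t(\{i\})\in[0,1/2]$ are then exchangeable in $i$. Since $|R|=|D|$, the middle term of $\kappa_t$ has conditional mean zero.

For $i\in H$, exchangeability within $R\cup\{i\}$ gives

$$E\Big[\frac{v_t(\{i\})}{1+v_t(R)}\ \Big|\ h\Big]\le E\Big[\frac{v_t(\{i\})}{\frac12+v_t(R\cup\{i\})}\ \Big|\ h\Big]\le\frac1{r+1}\le\frac8n .$$

We sum over the at most $8n/15$ loci of $H$ and apply Jensen's inequality. The last term of $\kappa_t$ has conditional mean at most $\ln(1+16/15)$. Hence

$$E[\kappa_t\mid h]\le\ln(1+\pi\sqrt2)+\ln\frac{31}{15}<2.43<\frac{39}{16}.$$

Since also $\ln2<39/16$, inequality (15) gives $K(C,H)\le3L+39T/16$. Lemma 2 with $|J|/|C|\le8m/(3n)$ now yields (11). ∎

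## 6 The limit to the response

We now combine the two estimates.

**Theorem 3** *Let $m$ be an integer with $1\le m\le n/30$, and let*

$$T\le\frac n{13}\,\ln\frac n{30m}. \tag{16}$$

*For every additive scheme on ONEMAX, the probability that an individual with at most $m$ wrong alleles is born within $T$ steps is at most $e^{-m}$.*

**Proof:** Choose a set $J$ of $m$ loci. Split the other loci into sets $A$ and $B$ whose sizes differ by at most one. The sizes of $A\cup J$ and $B\cup J$ lie between $(n+m-1)/2\ge n/2$ and $(n+m+1)/2\le8n/15$. Theorems 1 and 2 give

$$\Big(1-\frac mn\Big)\ln\frac n{2m}-\ln2\le\frac{13T}n+\frac Lm\Big(1+\frac{16m}n\Big).$$

Inserting (16), we obtain

$$\frac Lm\Big(1+\frac{16m}n\Big)\ge\ln\frac{15}2-\frac mn\ln\frac n{2m}.$$

The function $y\ln(1/(2y))$ increases on $(0,1/30]$. The right side is therefore at least $\ln7.5-(\ln15)/30>1.9$. The bracket on the left is less than $1.6$. Hence $L>m$. ∎

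**Corollary 1** *Let $0<\delta<1$. An additive scheme finds the optimum of ONEMAX within $(1-\delta)(n\ln n)/13$ steps with probability at most $\exp(-\lfloor n^\delta/30\rfloor)$. Its expected number of steps is at least*

$$\Big(\frac1{13}-o(1)\Big)\,n\ln n,$$

*where the $o(1)$ term does not depend on the scheme.*

**Proof:** Take $m=\lfloor n^\delta/30\rfloor$. The case $m=0$ is trivial. For the expectation, take $\delta=1/\sqrt{\ln n}$. ∎

Theorem 3 also determines the form of the best possible cumulative response. Consider the expected number of wrong alleles in the best individual born within $T\ge1$ steps. Let $\Delta(T)$ be its infimum over all additive schemes.

**Corollary 2** *For ONEMAX,*

$$\frac12\Big\lfloor\frac n{30}\,e^{-13T/n}\Big\rfloor\le\Delta(T)\le\frac n2\,e^{-(T-1)/(en)}. \tag{17}$$

**Proof:** Let $m$ be the integer part on the left. If $m\ge1$, theorem 3 leaves more than $m$ wrong alleles with probability at least $1-e^{-1}>1/2$.

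For the upper bound, keep a single individual, mutate it with rate $1/n$ and accept improvements. If $d$ alleles are wrong, a birth gives an improvement with probability at least $(d/n)(1-1/n)^{n-1}\ge d/(en)$. The expected value of $d$ starts at $n/2$. Each birth multiplies it by at most $1-1/(en)$. ∎

The same well-known calculation shows that this mutation scheme needs at most $1+en(1+\ln n)$ births on average. The least expected cost of an additive scheme is therefore $\Theta(n\ln n)$. The synergy of mutation and recombination, in any population structure, is limited to a constant factor.

The bound carries over to other fitness functions.

**Corollary 3** *Suppose that a fitness function depends on some $n'$ of the loci only through their sum, and that every optimum has the allele $+1$ at all of these loci. Let an additive scheme be told this fitness instead of the score, exactly or with independent noise. Then corollary 1 holds with $n'$ in place of $n$.*

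**Proof:** A scheme for ONEMAX on the $n'$ loci can simulate the other loci and the noise with its own random numbers. It can then compute all reports of the given scheme and use the same functions $\varphi_t$. It finds its optimum no later than the given scheme does. ∎

This covers the usual jump and plateau functions. It also gives $\Omega(n\ln n)$ for linear functions with a bounded number of distinct positive weights.

**Remark:** Consider a BGA with population size $N$, with or without bitwise mutation. Suppose that it reaches the optimum within $GEN$ generations with probability bounded away from zero. By corollary 1,

$$N\cdot(GEN+1)\ge\Big(\frac1{13}-o(1)\Big)n\ln n .$$

Thus $GEN=O(\sqrt n)$ forces $N=\Omega(\sqrt n\ln n)$. This is the order of the minimal population size which Mühlenbein and Schlierkamp-Voosen suggested from their simulations.

**Remark:** Tests allow some common variants to be included. Removing duplicates from a population of bounded size takes a bounded number of tests per offspring. Repeating a mutation of rate $1/n$ until some gene changes takes a bounded expected number of steps. These variants therefore also need an expected number of $\Omega(n\ln n)$ offspring.

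**Remark:** A diploid individual with unlinked loci is a pair of strings, and a gamete is a uniform crossover of this pair. A diploid birth therefore takes two steps. Consider an additive trait with $n$ loci of equal effect, and founders with independent alleles of frequency $1/2$. Every breeding program based on phenotypes and pedigrees needs $\Omega(n\ln n)$ individuals to produce the best genotype.

## 7 Breeders with more power

Theorem 3 assumes that the loci are inherited independently, that the breeder does not read the genes, and that the operators are additive. None of these assumptions can simply be omitted.

For independence this is known. An operator which changes exactly one of the genes in which two parents differ solves ONEMAX with $O(n)$ evaluations (Doerr et al., 2011). A small modification of that algorithm shows the value of genetic information.

**Theorem 4** *A breeder who is told the Hamming distance between each offspring and its parents can solve ONEMAX with additive operators and at most $2en+2$ births on average.*

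**Proof:** Start with a random individual $x$ and with $y=-x$. We maintain the property that $x$ and $y$ are correct wherever they agree. Let $d$ be their distance.

Choose one of the two at random. Create a child which takes each gene from the other parent with probability $1/d$. Replace the chosen parent if the child is fitter and differs from it at exactly one locus. This preserves the property and reduces $d$ by one.

Each of the $d$ loci is wrong in exactly one parent. A replacement therefore has probability $\frac12(1-1/d)^{d-1}\ge1/(2e)$. After $n$ replacements both individuals are optimal. ∎

Finally we drop additivity. The construction below combines random coin weighing (Erdős & Rényi, 1963) with the idea of addressing loci by their alleles in a few reference strings (Doerr & Winzen, 2014).

**Theorem 5** *There is a breeding scheme satisfying (1) and (2) which solves ONEMAX within $40n+O(\ln n)$ steps with probability $1-o(1)$. Every scheme satisfying (1) and (2) solves it within $n/6$ steps with probability $o(1)$.*

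**Proof:** Let $\ell=\lceil3\log_2n\rceil$, and create random individuals $x^0,\dots,x^\ell$. The *address* of locus $i$ is $\alpha_i=(x^0_ix^1_i,\dots,x^0_ix^\ell_i)$. The addresses are distinct with probability at least $1-1/n$, and we assume this. Put $z(\alpha_i)=x^0_i$, and let $z=0$ at unused addresses.

For any function $\epsilon:\{-1,1\}^\ell\to\{-1,1\}$, the deterministic rule $x_i=x^0_i\,\epsilon(\alpha_i)$ satisfies (1). The score of its offspring is $\sum_\alpha\epsilon(\alpha)z(\alpha)$. Perform $40n$ such births with independent, uniformly random functions $\epsilon$.

Let $z'$ be another vector with $n$ entries $\pm1$ and all other entries zero. Suppose that it differs from $z$ in $j$ places, so that $1\le j\le2n$. For $n\ge4$ there are at most $(2\cdot2^\ell)^j\le n^{4j}$ such vectors.

A sum of $j$ nonzero numbers with independent random signs vanishes with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}$ (Erdős, 1945). This is at most $\min(1/2,j^{-1/2})$. The probability that some $z'$ gives the same $40n$ scores as $z$ is therefore at most

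$$\sum_{j\le\sqrt n}n^{4j}\,2^{-40n}+\sum_{\sqrt n<j\le2n}n^{8n}\,n^{-10n}=o(1).$$

Otherwise the scores determine $z$. One more birth, with $\epsilon=z$ at the used addresses, gives the optimum.

For the lower bound, return to the proof of theorem 2. Use $\nu_h(u\mid X_C)\le1$, and let $q_t$ be uniform on $\{0,\dots,|H|\}$. Then (13) and (14) hold without additivity, and $q\ge n^{-T}$. This gives $K(C,H)\le L+T\ln n$. Lemma 2 and theorem 1 with $m=1$ yield

$$\ln n-O(1)\le L+\frac{16}{3n}(L+T\ln n).$$

For $T\le n/6$ it follows that $L\to\infty$. ∎

Table 2 collects the results.

| Information used | Operators | Steps on ONEMAX |
|---|---|---|
| fitness, pedigree, identity tests | independent loci, additive | $\Theta(n\ln n)$ |
| the same and Hamming distances | independent loci, additive | $O(n)$ |
| fitness, pedigree, identity tests | independent loci, any rule (1) | $\Theta(n)$ |
| fitness, pedigree | dependent loci | $O(n)$ (Doerr et al., 2011) |

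Table 2: Cost of the best scheme in each class

## 8 Conclusion

On ONEMAX, the cost $n\ln n$ does not come from truncation selection, random mating or a poor choice of parameters. It is the least possible order for all schemes which start from random strings, use additive operators and select by fitness and pedigree. The reason is the relation on which the predictive theory of the BGA rests. The mean fitness of an offspring is already known from its parents, so its evaluation reveals little about the individual genes. A breeder who can measure Hamming distances gains a factor of at least order $\ln n$.

Several questions remain open. We do not expect the constant $1/13$ to be sharp. The proof uses the symmetry between two alleles, so it does not cover biased initial populations, larger alphabets or the continuous test functions of the BGA. It also uses exchangeable loci, so it does not cover one-point crossover. Extending theorem 1 to many alleles would be the next step towards a corresponding bound for discrete recombination in continuous domains.
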